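# Sharp limits on quantum-to-classical reductions in composite hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum Stein exponents can be approached by measuring the copies in blocks and processing the outcomes classically. Lami used this reduction to extend the generalised quantum Sanov theorem to composite i.i.d. and arbitrarily varying alternatives, and doubted that it could reach genuinely correlated ones. We determine exactly how much it loses in the worst case. Suppose that the alternative correlates the copies in groups of at most $K$, and that the test entangles at most $k_n$ of the $n$ copies, with $k_n\to\infty$ and $k_n/n\to\kappa$. Under the standard axioms, the fraction of the Stein exponent that can be guaranteed, over all finite dimensions, is $\max\{\kappa,1/K\}$. Pair correlations can therefore halve the exponent. With no bound on $K$, nothing improves in the worst case on measuring one block and discarding the other copies. The obstruction covers random and adaptive blocks, and it occurs when the null hypothesis is a pure i.i.d. source, the separable states, or the stabiliser states. The alternatives that exhibit it are built for the purpose. In fixed dimension $d$, we show that single-copy measurements attain $1/d$ of the exponent against every Brandão–Plenio alternative, up to an additive $3\log d$. This coefficient is optimal within a factor of six.

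## I. Introduction

### A. Background and motivation

In composite quantum hypothesis testing, $n$ copies of a system are in a state that lies either in a set $\mathcal A_n$, the null hypothesis, or in a set $\mathcal B_n$, the alternative. The Stein exponent $\mathrm{Stein}(\mathcal A\|\mathcal B)$ is the best decay rate of the probability of wrongly accepting the null hypothesis, when the opposite error is kept small.

The oldest route to a quantum Stein exponent is a quantum-to-classical reduction. One cuts the copies into blocks of size $\ell$, measures each block, and runs an optimal classical test on the outcomes. A fixed $\ell$ usually entails a loss [1], so one lets $\ell$ grow at the end. This method gives the quantum Stein's lemma [2], its composite i.i.d. extension [3], and the generalised quantum Sanov theorem [4]. Related arguments handle correlated hypotheses that are compatible with the measurements [5], or whose polar sets are closed under tensor products [6].

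Lami [7] proved that the reduction is asymptotically lossless for a broad class of correlated null hypotheses, including separable and stabiliser states. The alternative must be composite i.i.d. or arbitrarily varying. A strong converse was added in [8]. The conclusion of [7] asks for an extension to genuinely correlated alternatives, and suggests that the reduction is unlikely to deliver one.

For many such alternatives, the value of the exponent is known by other means. The generalised quantum Stein's lemma [9–12] gives it for a simple i.i.d. null hypothesis. Recent work covers composite i.i.d. and arbitrarily varying null hypotheses [13, 14], as well as finite $n$ [15]. These results allow a joint measurement on all the copies, and do not say whether one is needed. This leaves two possibilities: block measurements might be optimal but hard to analyse, or they might fall short. In the second case one would like to know by how much.

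### B. Our contribution

We give the exact worst-case loss, summarised in Table I.

| Alternative hypothesis | Worst-case fraction of the exponent | Source |
|---|---|---|
| Composite i.i.d. or arbitrarily varying | $1$ | [7] |
| Correlated in groups of at most $K$ | $\max\{\kappa,1/K\}$ | Corollary 4 |
| Brandão–Plenio, any dimension | $\kappa$ | Corollary 4 |
| Brandão–Plenio, dimension $d\ge4$ (for $\kappa=0$ and large exponents) | between $1/d$ and $6/d$ | Theorem 5 |

*Table I. Performance of tests that entangle at most $k_n$ copies, where $k_n\to\infty$ and $k_n/n\to\kappa$. The null hypothesis obeys the axioms of [7].*

The main result is the family of examples in Theorem 1. Each copy carries an integer level. The alternative emits low levels freely, and other states only by activating a whole group of copies with a small probability. The activated states vanish when two of their coordinates coincide, like Laughlin wave functions [16]. A test that is coherent across all copies detects this, and forces the source to spend one activation on each useful copy. We prove that a test which factorises across blocks cannot do so. Against such a test, one activation serves $K$ copies placed in different blocks.

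The matching achievability bound, Theorem 3, rests on a quantum form of Finner's inequality [17]. Renou et al. [18] proved this for bipartite sources, and the multipartite statement appears in [19]. We include a short independent proof.

Theorem 5 uses Gelfand's spectral radius formula to extract a single-copy observable from an arbitrary Brandão–Plenio family. Comparing submultiplicative norms on polynomials with supremum norms is an idea familiar from complex geometry [20].

## II. Main results

We recall the axioms of [7] for a sequence $\mathcal F=(\mathcal F_n)_n$ of non-empty sets of states on $\mathcal H^{\otimes n}$.

**Axiom Q.I.** There is $\tau\in\mathcal F_1$ such that every state in $\mathcal F_n$ is supported in $\mathrm{supp}(\tau)^{\otimes n}$. Moreover, $\mathcal F_{m\ell}$ is preserved if each of $m$ blocks of $\ell$ copies is independently replaced by $\tau^{\otimes\ell}$ with any given probability.

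**Axiom Q.II.** If $\rho\in\mathcal F_\ell$, then $\rho^{\otimes m}\in\mathcal F_{m\ell}$.

**Axiom Q.III.** Each $\mathcal F_n$ is invariant under permutations of the copies.

**Axiom Q.IV.** For every $\ell$, the identity has a neighbourhood $\mathcal V$ among the Hermitian operators on $\mathcal H^{\otimes\ell}$ with the following property. For all $n$, $F\in\mathcal V$ and $\rho\in\mathcal F_{n+\ell}$, the operator $\mathrm{Tr}_{n+1,\dots,n+\ell}[\rho(\mathbb 1\otimes F)]$ is a non-negative multiple of a state in $\mathcal F_n$.

The *Brandão–Plenio axioms* [9] require that each $\mathcal F_n$ be closed and convex, that $\mathcal F_1$ contain a full-rank state, and that $\mathcal F$ be closed under discarding copies, tensor products and permutations.

We need two further definitions, both adapted from multipartite entanglement theory [21].

A hypothesis $\mathcal B$ is *$K$-producible* if it is closed under discarding copies, and every state in $\mathcal B_n$ is a mixture of states of $\mathcal B_n$ that factorise into groups of at most $K$ copies. The alternatives treated in [7] are $1$-producible.

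A test $0\le E\le\mathbb 1$ has *depth at most $k$* if $E=\sum_\alpha|a_\alpha\rangle\langle a_\alpha|$, where each $a_\alpha$ factorises into blocks of at most $k$ copies. The blocks may depend on $\alpha$. This class contains block measurements followed by arbitrary classical processing, even with random or adaptively chosen blocks. It also contains all LOCC protocols among laboratories holding at most $k$ copies each.

For a sequence $\mathbf k=(k_n)_n$ with $1\le k_n\le n$, we write $\beta_\varepsilon^{k_n}$ and $\mathrm{Stein}_{\mathbf k}$ for the optimal type II error and the Stein exponent when the depth is at most $k_n$. Formal definitions are in Section III.

**Theorem 1 (Limits of the reduction).** *Let $K\ge2$, $d\ge2K-1$ and $\eta>0$, and set*
$$\Gamma:=\frac{d-K+1}{d-2K+2}.$$
*Let $\mathcal A$ satisfy Axioms Q.II–Q.IV, with $\mathcal A_1$ closed. Suppose that some $d$-dimensional subspace $W\subseteq\mathcal H$ supports exactly one state of $\mathcal A_1$, and that this state is pure.*

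*Then there is a $K$-producible alternative $\mathcal B$, supported on the spaces $W^{\otimes n}$, such that:*

*(a) $\mathcal B$ satisfies Axioms Q.I–Q.IV and, as a family on $W$, the Brandão–Plenio axioms;*

*(b) $1/\eta\le\mathrm{Stein}(\mathcal A\|\mathcal B)<\infty$;*

*(c) for every sequence with $k_n/n\to\kappa\in[0,1]$ and every $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}-\frac1n\log\beta^{k_n}_\varepsilon(\mathcal A_n\|\mathcal B_n)\le\Big(\Gamma\max\Big\{\kappa,\frac1K\Big\}+\eta\Big)\,\mathrm{Stein}(\mathcal A\|\mathcal B).\tag{1}$$

The simplest admissible null hypothesis is a pure i.i.d. source, with $W=\mathcal H$. This is the setting of the generalised quantum Stein's lemma. Already for $d=4$ and pair correlations, tests of depth $n/2$ retain at most $3/4+\eta$ of the exponent. For fixed $K$, the factor $\Gamma$ tends to $1$ as $d$ grows.

A single $\mathcal B$ works for all depth sequences. In particular, (1) with $\kappa=0$ bounds the reduction of [7] uniformly in the block size, the block measurement and the classical test. The theorem also applies to the two main examples of that paper.

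**Corollary 2 (Entanglement and magic testing).** *For all $K\ge2$ and $\eta>0$, there are a finite-dimensional bipartite system and a $K$-producible alternative $\mathcal B$ obeying Axioms Q.I–Q.IV such that $0<\mathrm{Stein}(\mathrm{SEP}\|\mathcal B)<\infty$ and*
$$\mathrm{Stein}_{\mathbf k}(\mathrm{SEP}\|\mathcal B)\le\big(\max\{\kappa,1/K\}+\eta\big)\,\mathrm{Stein}(\mathrm{SEP}\|\mathcal B)$$
*whenever $k_n/n\to\kappa$. The same holds for the stabiliser states of sufficiently many qubits in place of the separable states $\mathrm{SEP}$.*

The next result shows that these examples are extremal.

**Theorem 3.** *Let $\mathcal A$ satisfy Axioms Q.III and Q.IV, and let $k_n\to\infty$ with $k_n/n\to\kappa$.*

*(a) If $\mathcal B$ is closed under discarding copies, then $\mathrm{Stein}_{\mathbf k}(\mathcal A\|\mathcal B)\ge\kappa\,\mathrm{Stein}(\mathcal A\|\mathcal B)$.*

*(b) If $\mathcal B$ is $K$-producible, then also $\mathrm{Stein}_{\mathbf k}(\mathcal A\|\mathcal B)\ge\frac1K\,\mathrm{Stein}(\mathcal A\|\mathcal B)$.*

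**Corollary 4 (The worst-case fraction).** *Let $k_n\to\infty$ with $k_n/n\to\kappa$. Consider all finite-dimensional instances in which $\mathcal A$ obeys Axioms Q.I–Q.IV, $\mathcal B$ obeys the Brandão–Plenio axioms, and $\mathrm{Stein}(\mathcal A\|\mathcal B)>0$. Over those with $K$-producible $\mathcal B$,*
$$\inf\frac{\mathrm{Stein}_{\mathbf k}(\mathcal A\|\mathcal B)}{\mathrm{Stein}(\mathcal A\|\mathcal B)}=\max\Big\{\kappa,\frac1K\Big\}.$$
*Over all of them, the infimum is $\kappa$.*

In Theorem 1 the dimension grows linearly with $K$. For large exponents this is necessary, however strongly correlated the alternative is. Write $\mathrm{Stein}_1$ for the exponent with $k_n\equiv1$.

**Theorem 5 (Fixed dimension).** *Let $\dim\mathcal H=d$, let $\mathcal A$ satisfy Axioms Q.II–Q.IV, and let $\mathcal B$ satisfy the Brandão–Plenio axioms. Then*
$$\mathrm{Stein}_1(\mathcal A\|\mathcal B)\ge\frac1d\,\mathrm{Stein}(\mathcal A\|\mathcal B)-3\log d.\tag{2}$$
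*It suffices to measure every copy in one orthonormal basis, which depends only on $\mathcal B$.*

*For $d\ge4$, the coefficient $1/d$ cannot be replaced by $6/d$. This remains so with any additive constant depending only on $d$, and with tests of any depth $k_n=o(n)$.*

## III. Notation

Hilbert spaces are finite-dimensional, logarithms are natural, and $0\cdot\infty=0$. The outcome $E$ of a test means that the null hypothesis is accepted. We set
$$\beta^k_\varepsilon(\mathcal A_n\|\mathcal B_n):=\inf_E\Big\{\sup_{\omega\in\mathcal B_n}\mathrm{Tr}\,\omega E\ :\ \sup_{\rho\in\mathcal A_n}\mathrm{Tr}\,\rho(\mathbb 1-E)\le\varepsilon\Big\},$$
where $E$ ranges over tests of depth at most $k$, and
$$\mathrm{Stein}_{\mathbf k}(\mathcal A\|\mathcal B):=\lim_{\varepsilon\to0^+}\liminf_{n\to\infty}-\frac1n\log\beta^{k_n}_\varepsilon(\mathcal A_n\|\mathcal B_n).$$
Taking $k_n=n$ gives the unrestricted quantities $\beta_\varepsilon$ and $\mathrm{Stein}$.

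The projector onto a subspace $U$ is $\Pi_U$, and the marginal of $\omega$ on a set $S$ of copies is $\omega_S$. We write $h_2$ for the binary entropy, $D$ for the relative entropy, and $\|\cdot\|_p$ for the Schatten norms.

We use the operator monotonicity of the logarithm, the operator concavity of $t\mapsto t^\theta$ for $0<\theta\le1$, and the Lieb–Thirring inequality [22]. We also need the usual weak converse, a consequence of data processing [3, 7].

**Lemma 6.** *For any $\rho_n\in\mathcal A_n$ and $\omega_n\in\mathcal B_n$, we have $\mathrm{Stein}(\mathcal A\|\mathcal B)\le\liminf_n\frac1nD(\rho_n\|\omega_n)$.*

## IV. Proofs

### A. A law of large numbers for the null hypothesis

Axioms Q.III and Q.IV, with $F=\mathbb 1$, imply closure under discarding copies. They also give the following estimate, by a conditioning argument in the spirit of [5, 23].

**Lemma 7.** *Let $\mathcal A$ satisfy Axioms Q.III and Q.IV. Let $(E_x)_x$ be a POVM on $\ell$ copies with finitely many real outcomes, whose mean is non-positive on every state in $\mathcal A_\ell$. Apply it to $m$ blocks of a state in $\mathcal A_{m\ell}$, with outcomes $X_1,\dots,X_m$. For every $\theta>0$, the probability that $\sum_bX_b\ge\theta m$ tends to zero as $m\to\infty$, uniformly over the state.*

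*Proof.* Let $R$ bound the absolute values of the outcomes. Choose $s>0$ so small that $sR\le1/2$, $sR^2<\theta$, and $F:=\sum_x(1+sx)E_x$ lies in the neighbourhood of Axiom Q.IV.

Filtering the last block with $F$ gives a multiple of a state in $\mathcal A_{(m-1)\ell}$. The multiple is at most $1$, since the marginal on the last block lies in $\mathcal A_\ell$. By induction,
$$\mathbb E\prod_b(1+sX_b)=\mathrm{Tr}\,\rho F^{\otimes m}\le1.$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, Markov's inequality bounds the probability in question by $e^{-ms(\theta-sR^2)}$. ∎

### B. The alternative hypothesis

Take $K,d,W$ as in Theorem 1, and let $\psi$ be the unit vector of the state of $\mathcal A_1$ supported in $W$. The construction has two parameters, $0<\delta<1/(3\Gamma)$ and $\Lambda>0$. Put
$$N:=d-1,\qquad M:=d-K,$$
so that $M\ge K-1$ and $M\ge N/2$. Choose an orthonormal basis $|0\rangle,\dots,|N\rangle$ of $W$ in which
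$$\psi=\sum_j\sqrt{p_j}\,|j\rangle,\qquad p_M=1-\delta,\qquad p_j=\delta/N\quad(j\ne M).$$
We call $j$ the *level*. It is *low* if $j\le K-2$ and *high* if $j>M$. Let $W_0$ be the span of the low levels.

Split two copies of $\psi$ according to their total level:
$$\psi\otimes\psi=\sum_su_s,\qquad u_s:=\sum_{j+j'=s}\sqrt{p_jp_{j'}}\,|j,j'\rangle.\tag{3}$$
For a set $S$ of copies, let $L_S\subseteq W^{\otimes S}$ consist of the vectors annihilated by contraction with $\langle u_s|$, for every $s$ and on every pair of copies in $S$. Thus $L_S=W$ if $|S|=1$, and $L_\emptyset=\mathbb C$. For a group $g$ of at most $K$ copies, define
$$C_g:=\sum_{S\subseteq g}L_S\otimes W_0^{\otimes(g\setminus S)}.$$

A state on $g$ is *elementary* if it has the form
$$(1-q)\,\xi+q\,\chi,\qquad0\le q\le2^{-|g|}e^{-\Lambda},\tag{4}$$
where $\xi$ is a state supported in $W_0^{\otimes g}$ and $\chi$ is a state supported in $C_g$. Let $\mathcal B_n$ be the convex hull of all tensor products of elementary states, over all partitions of the $n$ copies into groups of size at most $K$.

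**Lemma 8.** *The family $\mathcal B$ is $K$-producible and has the properties in Theorem 1(a).*

*Proof.* Compactness, convexity, and closure under permutations and tensor products follow from the definition. The elementary state
$$\tau:=\Big(1-\frac{e^{-\Lambda}}2\Big)|0\rangle\langle0|+\frac{e^{-\Lambda}}{2d}\,\Pi_W\tag{5}$$
has full rank on $W$.

Now filter one copy $i$ of the state (4) with an operator $\frac23\mathbb 1\le F\le\frac43\mathbb 1$. If $|g|=1$, the result is a positive number. Otherwise, contraction of copy $i$ with any vector maps $C_g$ into $C_{g\setminus i}$, and $W_0^{\otimes g}$ into $W_0^{\otimes(g\setminus i)}$. The filtered operator has trace at least $2/3$, and its second term has trace at most $4q/3$. After normalisation, that term has weight at most $2q$, so the state is elementary on $g\setminus i$.

Taking $F=\mathbb 1$ gives closure under discarding copies. This establishes $K$-producibility and the Brandão–Plenio axioms, which imply Q.I–Q.III.

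For Q.IV, the admissible filters on $\ell$ copies form a convex cone. By the above, it contains all products $F_1\otimes\dots\otimes F_\ell$ with $\frac23\mathbb 1\le F_i\le\frac43\mathbb 1$. This operator interval contains a basis of the Hermitian operators with average $\mathbb 1$: take the vertices of a small simplex centred at $\mathbb 1$ in the hyperplane of constant trace. In the product basis, $\mathbb 1^{\otimes\ell}$ has strictly positive coordinates. It is therefore an interior point of the cone. ∎

Write $\prec$ for the lexicographic order on strings of levels, with the first copy most significant.

**Lemma 9.** *Let $|g|\le K$, and let $\mathbf j$ be a string on $g$ with no high level. Then $C_g$ contains a vector*
$$\Phi_{\mathbf j}=|\mathbf j\rangle+\sum_{\mathbf j'\prec\mathbf j}c_{\mathbf j,\mathbf j'}|\mathbf j'\rangle$$
*whose coefficients do not depend on $\Lambda$.*

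*Proof.* Identify $|j\rangle/\sqrt{p_j}$ on copy $i$ with the monomial $z_i^j$. Vectors become polynomials of degree at most $N$ in each variable. Contracting copies $i,i'$ with $\langle u_s|$ amounts to setting $z_i=z_{i'}=z$ and extracting the coefficient of $z^s$. Hence $L_S$ consists of the polynomials that vanish whenever two variables coincide.

Let $S=\{i_1<\dots<i_r\}$ be the set of positions at which $\mathbf j$ is not low, and consider
$$\prod_{l<l'}(z_{i_l}-z_{i_{l'}})\ \prod_{l=1}^rz_{i_l}^{\,j_{i_l}-(r-l)}.$$
The exponents are non-negative because $j_{i_l}\ge K-1$. The degree in $z_{i_l}$ is $j_{i_l}+l-1\le M+K-1=N$. So this polynomial lies in $L_S$, and its leading monomial is $\prod_lz_{i_l}^{j_{i_l}}$. Tensor it with the low basis vectors at the other positions and rescale. ∎

### C. Proof of Theorem 1

We first construct a good unrestricted test.

**Proposition 10.** *We have*
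$$(\Gamma^{-1}-3\delta)\Lambda-\log2\le\mathrm{Stein}(\mathcal A\|\mathcal B)\le\Lambda+\log(2d).$$

*Proof.* The upper bound is Lemma 6, applied to the tensor powers of $\psi$ and of the state (5).

For the lower bound, fix $0<\zeta\le\delta/2$ with $h_2(\zeta)<\delta^2/8$. Let $U\subseteq W^{\otimes n}$ be spanned by the vectors $\psi^{\otimes T^c}\otimes x_T$, where $|T|\le\zeta n$ and $x_T\in W^{\otimes T}$. Let $P$ project onto the strings of total level at least $(1-2\delta)Mn$. Our test is the projector
$$E:=\Pi_{PU}+\mathbb 1-\Pi_W^{\otimes n}.$$

*Type I error.* A unit vector $u\in U$ has an orthogonal decomposition $u=\sum_{|T|\le\zeta n}\psi^{\otimes T^c}\otimes x_T$ with $x_T\in(W\cap\psi^\perp)^{\otimes T}$. In each term, the levels on $T^c$ are i.i.d., and their sum has mean at least $(1-\frac32\delta)Mn$. By Hoeffding's inequality, it falls below the threshold of $P$ with probability at most
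$$e^{-\delta^2M^2n/(2N^2)}\le e^{-\delta^2n/8}.$$
There are at most $e^{nh_2(\zeta)}$ terms, so the Cauchy–Schwarz inequality gives
$$\|(\mathbb 1-E)u\|^2\le\|u-Pu\|^2\le e^{n(h_2(\zeta)-\delta^2/8)}\longrightarrow0.\tag{6}$$

Next, there is $R>0$ such that the observable
$$\Pi_W-|\psi\rangle\langle\psi|-R(\mathbb 1-\Pi_W)-\tfrac\zeta2\mathbb 1$$
has non-positive mean on $\mathcal A_1$. Otherwise, letting $R\to\infty$ and using compactness would give a second state of $\mathcal A_1$ supported in $W$.

Put $Q:=\Pi_W^{\otimes n}-\Pi_U$. This projector describes the event that all copies lie in $W$ and more than $\zeta n$ of them are orthogonal to $\psi$. On this event, the outcomes of the observable sum to more than $\zeta n/2$. Lemma 7 therefore gives $\sup_{\rho\in\mathcal A_n}\mathrm{Tr}\,\rho Q\to0$. Together with (6), we obtain
$$\sqrt{\mathrm{Tr}\,\rho(\mathbb 1-E)}\le\|(\mathbb 1-E)(\mathbb 1-Q)\|_\infty+\sqrt{\mathrm{Tr}\,\rho Q}\longrightarrow0$$
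uniformly over $\rho\in\mathcal A_n$.

*Type II error.* Expand a product of elementary states according to the set $I$ of groups in which the second term of (4) is chosen. There are at most $2^n$ terms, and the term indexed by $I$ has weight at most $e^{-\Lambda|I|}$. Its support lies in the span of the vectors
$$\Phi=\bigotimes_g\Phi_g,\qquad\Phi_g\in L_{S_g}\otimes W_0^{\otimes(g\setminus S_g)},$$
with $S_g=\emptyset$ for $g\notin I$.

Suppose that $|I|<(\Gamma^{-1}-3\delta)n$. We claim that each such $\Phi$ is orthogonal to each $P(\psi^{\otimes T^c}\otimes x_T)$ with $|T|\le\zeta n$. There are two cases.

If some $S_g$ contains two copies outside $T$, then by (3) the latter vector has the form $\sum_su_s\otimes y_s$, with $u_s$ on those two copies. Orthogonality follows from the definition of $L_{S_g}$.

Otherwise, $\sum_g|S_g|\le|I|+|T|<(\Gamma^{-1}-2\delta)n$. Since $N-(K-2)=M+1$ and $\Gamma^{-1}=(M-K+2)/(M+1)$, every string occurring in $\Phi$ has total level at most
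$$(K-2)n+(M+1)\sum_g|S_g|<(1-2\delta)Mn.$$
Thus $P\Phi=0$, which proves the claim.

Only terms with $|I|\ge(\Gamma^{-1}-3\delta)n$ can therefore be accepted. The type II error is at most $2^ne^{-\Lambda(\Gamma^{-1}-3\delta)n}$. ∎

We now come to the central estimate. Its constant must be independent of $\Lambda$.

**Proposition 11.** *There is $C=C(K,d,\delta)$ with the following property. For every $\Lambda>0$ and $\varepsilon\in(0,1)$, all sufficiently large $n$, and all $1\le k\le n$,*
$$-\log\beta^k_\varepsilon(\mathcal A_n\|\mathcal B_n)\le\Lambda\,(G+10K\delta n)+Cn,\qquad G:=\max\{k,\lceil n/K\rceil\}.$$

*Proof.* Let $E$ be an admissible test of depth at most $k$. Compressing it to $W^{\otimes n}$ preserves the bound on its depth, so we work on that space. By Axiom Q.II, $E$ accepts $\psi^{\otimes n}$ with probability at least $1-\varepsilon$.

*Step 1: selecting one product vector.* Let $P_0$ project onto the strings with at most $2\delta n$ high levels. The law of large numbers gives $\|(\mathbb 1-P_0)\psi^{\otimes n}\|\to0$. Hence, for large $n$,
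$$\mathrm{Tr}\,P_0E\ge\|E^{1/2}P_0\psi^{\otimes n}\|^2\ge\frac{1-\varepsilon}2\ge d^{-n}.$$
By Carathéodory's theorem for cones, the decomposition of $E$ into product vectors needs at most $d^{2n}$ terms. There are $d^n$ strings. So some term has squared overlap at least $d^{-4n}$ with a string $y$ having at most $2\delta n$ high levels.

That term has norm at most $1$. Normalising it gives a unit vector $a$, which factorises into blocks of size at most $k$, with
$$E\ge d^{-4n}|a\rangle\langle a|,\qquad|\langle y|a\rangle|^2\ge d^{-4n}.\tag{7}$$

*Step 2: choosing the groups.* Keep merging two blocks as long as their union has size at most $G$. At the end, at most one block has size $\le G/2$. Since $n\le KG$, the number $r$ of blocks is then at most $2K$.

Write $a=a_1\otimes\dots\otimes a_r$ with unit vectors $a_b$, and split $y=(y_1,\dots,y_r)$ accordingly. By (7), $|\langle y_b|a_b\rangle|^2\ge d^{-4n}$ for every $b$.

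Relabel the copies so that the blocks are consecutive intervals, in order. Take as groups the $G$ residue classes modulo $G$. Each group has at most $K$ copies, and these lie in distinct blocks with increasing indices.

*Step 3: tilting each block on its own scale.* Define
$$h(j):=j+\frac N\delta\,\mathbf 1[j>M],\qquad h_*:=h(N),\qquad\lambda_b:=\lambda\,(2h_*+1)^{2K-b}.$$
Here $\lambda\ge8K\log d$ will be fixed in Step 4, depending only on $K,d,\delta$. Extend $h$ additively to strings.

Let $H\ge0$ be the diagonal operator with eigenvalue $\sum_b\lambda_bh(x_b)$ on the string $(x_1,\dots,x_r)$. It is a sum of single-copy terms, so we can also split it over the groups as $H=\sum_gH_g$. Set
$$a':=Z^{-1/2}e^{-H/2}a,\qquad Z:=\langle a|e^{-H}|a\rangle\ge e^{-\lambda_1h_*n}.$$

Because $a$ is a product, the distribution of the levels in block $b$ under $a'$ is
$$q_b(x)=Z_b^{-1}|\langle x|a_b\rangle|^2e^{-\lambda_bh(x)},\qquad Z_b\ge d^{-4n}e^{-\lambda_bh(y_b)}.$$
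Its relative entropy with respect to $|\langle x|a_b\rangle|^2$ equals $-\lambda_b\mathbb E_{q_b}h-\log Z_b$, and is non-negative. Therefore
$$\mathbb E_{q_b}h\le h(y_b)+\frac{4n\log d}{\lambda_b}.$$
We have $h(y)\le3Nn$, $r\le2K$ and $\lambda_b\ge\lambda$. Summing over $b$ shows that the mean of $h$ under $a'$ is at most $4Nn$. Each high level contributes at least $N/\delta$, so the expected number of high levels is at most $4\delta n$.

If $Q_g$ projects onto the strings on $g$ with no high level, it follows that
$$\sum_g\langle a'|\mathbb 1-Q_g|a'\rangle\le4\delta n.\tag{8}$$

*Step 4: the effect of the tilt on $C_g$.* Let $\mathbf j'\prec\mathbf j$ be strings on a group $g$, and suppose that they first differ at a copy in block $b$. The later copies lie in distinct later blocks, and $h$ increases by at least $1$ per level. Hence
$$H_g(\mathbf j)-H_g(\mathbf j')\ge\lambda_b\Big(1-h_*\sum_{i\ge1}(2h_*+1)^{-i}\Big)=\frac{\lambda_b}2\ge\frac\lambda2.$$
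For the vectors of Lemma 9, this gives
$$\big\|e^{-H_g(\mathbf j)/2}e^{H_g/2}\Phi_{\mathbf j}-|\mathbf j\rangle\big\|\le e^{-\lambda/4}\|\Phi_{\mathbf j}\|.$$

Let $\widetilde\Pi_g$ project onto $e^{H_g/2}C_g$. Then
$$\|(\mathbb 1-\widetilde\Pi_g)Q_g\|_\infty\le d^{K/2}e^{-\lambda/4}\max_{\mathbf j}\|\Phi_{\mathbf j}\|.$$
Fix $\lambda$ so large that the right-hand side is at most $\sqrt\delta$ for all group sizes. Splitting $a'=Q_ga'+(\mathbb 1-Q_g)a'$ and using (8), we obtain
$$\sum_g\langle a'|\mathbb 1-\widetilde\Pi_g|a'\rangle\le2\delta G+8\delta n\le10\delta n.\tag{9}$$

*Step 5: choosing the alternative state.* On each group, take the elementary state (4) with the largest allowed $q$ and with $\chi$ maximally mixed on $C_g$. Let $\omega_g$ be its equal mixture with $\tau^{\otimes g}$. Then $\omega:=\bigotimes_g\omega_g$ belongs to $\mathcal B_n$, and
$$\omega_g\ge c\,\big(e^{-\Lambda}\Pi_{C_g}+e^{-K\Lambda}\mathbb 1\big),\qquad c:=\tfrac12(2d)^{-K}.$$

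The operator $e^{H_g/2}\Pi_{C_g}e^{H_g/2}$ has range $e^{H_g/2}C_g$. Its non-zero eigenvalues are those of $\Pi_{C_g}e^{H_g}\Pi_{C_g}$, and hence are at least $1$. So it dominates $\widetilde\Pi_g$. Since also $e^{H_g}\ge\mathbb 1$,
$$e^{H_g/2}\omega_ge^{H_g/2}\ge c\,e^{-\Lambda}\exp\!\big[-(K-1)\Lambda(\mathbb 1-\widetilde\Pi_g)\big].$$

Take the tensor product over the $G$ groups and evaluate it on $a'$. Jensen's inequality and (9) yield
$$\langle a|\omega|a\rangle=Z\,\langle a'|e^{H/2}\omega e^{H/2}|a'\rangle\ge Z\,c^Ge^{-\Lambda G}e^{-10K\delta\Lambda n}.$$
By (7), the proposition holds with $C=4\log d+\lambda_1h_*+\log(1/c)$. ∎

*Proof of Theorem 1.* Part (a) is Lemma 8. By Propositions 10 and 11, for large $\Lambda$ the left-hand side of (1), divided by $\mathrm{Stein}(\mathcal A\|\mathcal B)$, is at most
$$\frac{(\max\{\kappa,1/K\}+10K\delta)\Lambda+C(K,d,\delta)}{(\Gamma^{-1}-3\delta)\Lambda-\log2}.$$
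Choose first $\delta$ small and then $\Lambda$ large. This gives (c), uniformly in $\kappa$ and $\varepsilon$. Proposition 10 gives (b). ∎

### D. Matching achievability: proof of Theorem 3

The following is the quantum Finner inequality discussed in the introduction [17–19]. We prove it by interpolating weighted Schatten norms, a technique used in [24].

**Lemma 12.** *Let $\omega=\bigotimes_g\gamma_g$ be a product of states on disjoint groups of copies, and let $E_1,\dots,E_m$ be tests on disjoint blocks. If each group meets at most $K$ blocks, then*
$$\mathrm{Tr}\Big[\omega\bigotimes_bE_b\Big]\le\prod_b(\mathrm{Tr}\,\omega_bE_b)^{1/K}.$$

*Proof.* Discard the copies that lie in no block. By continuity, assume that all $\gamma_g$ and $E_b$ are positive definite. We show that, for arbitrary positive definite $E_b$,
$$\mathrm{Tr}\Big[\omega\bigotimes_bE_b\Big]\le\prod_b\|X_b\|_K,\qquad X_b:=\omega_b^{1/(2K)}E_b\,\omega_b^{1/(2K)}.\tag{10}$$
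This suffices, since the Lieb–Thirring inequality gives $\mathrm{Tr}X_b^K\le\mathrm{Tr}\,\omega_bE_b^K$, which is at most $\mathrm{Tr}\,\omega_bE_b$ for a test.

We use induction on the number of groups. With no groups, the $E_b$ are numbers and (10) is an equality. Otherwise, pick a group with state $\gamma$, meeting blocks $1,\dots,l$, where $l\le K$. Split each of these blocks as $R_bS_b$, with $S_b$ the part inside the group. Then $\omega_b=\pi_b\otimes\sigma_b$. Define
$$A_b:=(\mathrm{Tr}_{S_b}X_b^K)^{1/K},\qquad F_b(z):=X_b^{Kz/2}\big(A_b^{-Kz/2}\otimes\sigma_b^{-z/2}\big).$$
Let $V$ be the isometry on $R_1\cdots R_l$ that appends a purification of $\gamma$, and put
$$\Psi(z_1,\dots,z_l):=\Big(\bigotimes_{b\le l}F_b(z_b)\Big)V.$$

For imaginary $z$, the operator $F_b(z)$ is unitary. For $\mathrm{Re}\,z=1$,
$$\mathrm{Tr}_{S_b}\big[\sigma_bF_b(z)^\dagger F_b(z)\big]=A_b^{-K\bar z/2}\,(\mathrm{Tr}_{S_b}X_b^K)\,A_b^{-Kz/2}=\mathbb 1.$$
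Hence $\Psi$ is an isometry whenever the real part of its argument is zero or a standard basis vector.

By the three-lines theorem, $x\mapsto\sup_y\log\|\Psi(x+iy)\|_\infty$ is convex on $\mathbb R^l$. Since $l\le K$, it follows that $\|\Psi(1/K,\dots,1/K)\|_\infty\le1$. Equivalently,
$$V^\dagger\Big(\bigotimes_{b\le l}E_b\Big)V\le\bigotimes_{b\le l}E_b',\qquad E_b':=\pi_b^{-1/(2K)}A_b\,\pi_b^{-1/(2K)}.$$
Removing the group and replacing $E_b$ by $E'_b$ thus cannot decrease the left-hand side of (10). The right-hand side is unchanged, because $\|A_b\|_K=\|X_b\|_K$. This completes the induction. ∎

*Proof of Theorem 3.* For (a), keep $k_n$ copies and discard the others. Both hypotheses are closed under this operation, so
$$\beta^{k_n}_\varepsilon(\mathcal A_n\|\mathcal B_n)\le\beta_\varepsilon(\mathcal A_{k_n}\|\mathcal B_{k_n}).$$
Taking logarithms and limits proves the claim.

For (b), we may assume that the exponent is positive. Fix $0<r<\mathrm{Stein}(\mathcal A\|\mathcal B)$ and $0<\theta<1/2$. For every sufficiently large $\ell$, some test on $\ell$ copies has type I error at most $\theta$ and type II error at most $e^{-\ell r}$.

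Apply it to $m=\lfloor n/\ell\rfloor$ blocks, and accept if at least $(1-2\theta)m$ of them accept. The resulting test has depth at most $\ell$, which is eventually below $k_n$. Its type I error vanishes by Lemma 7, with outcome $1-\theta$ for rejection and $-\theta$ for acceptance.

For the type II error, it suffices to consider states of $\mathcal B_n$ that factorise into groups of size at most $K$. Their block marginals lie in $\mathcal B_\ell$. Lemma 12 and a union bound over the set of accepting blocks bound the error by $2^me^{-\ell r(1-2\theta)m/K}$. Thus
$$\mathrm{Stein}_{\mathbf k}(\mathcal A\|\mathcal B)\ge\frac{(1-2\theta)r}K-\frac{\log2}\ell.$$
Let $\ell\to\infty$, then $\theta\to0$ and $r\to\mathrm{Stein}(\mathcal A\|\mathcal B)$. ∎

### E. Fixed dimension: proof of Theorem 5

The observable to be measured is supplied by the following proposition.

**Proposition 13.** *Let $\mathcal B$ satisfy the Brandão–Plenio axioms in dimension $d$. There is a positive definite operator $Y$ on $\mathcal H$ such that:*

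*(a) $\mathrm{Tr}\,\omega Y^{\otimes n}\le d^{2n}$ for all $n$ and all $\omega\in\mathcal B_n$;*

*(b) for every $\delta>0$ there are $c>0$ and states $\omega_n\in\mathcal B_n$ with $(Y^{-1}/d)^{\otimes n}\le c\,e^{\delta n}\omega_n^{1/d}$ for all $n$.*

*Proof.* Put $\theta:=1/d$ and
$$\mathcal X:=\big\{x\in\mathcal H:\ \langle x^{\otimes n}|\omega^\theta|x^{\otimes n}\rangle\le1\ \text{ for all }n\text{ and all }\omega\in\mathcal B_n\big\}.$$
This set is closed and contains the unit ball. It is bounded because $\mathcal B_1$ contains a full-rank state.

As in Auerbach's lemma, choose $x_1,\dots,x_d\in\mathcal X$ maximising $|\det(x_1,\dots,x_d)|$, and let $v_1,\dots,v_d$ be the dual basis. Cramer's rule gives
$$|\langle x|v_l\rangle|\le1\qquad\text{for all }x\in\mathcal X\text{ and all }l.\tag{11}$$
Define $Y:=\sum_l|x_l\rangle\langle x_l|$, so that $Y^{-1}=\sum_l|v_l\rangle\langle v_l|$.

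*Proof of (a).* Expand $Y^{\otimes n}$ into $d^n$ terms. Each is the rank-one operator of a vector $\bigotimes_lx_l^{\otimes S_l}$, for a partition $S_1,\dots,S_d$ of the copies into possibly empty sets.

Averaging over the Weyl operators on the complement of $S_l$ gives $\omega\le d^n\,\omega_{S_l}\otimes\mathbb 1$. These $d$ upper bounds commute with one another. The weighted geometric mean is monotone [25], so $0\le A\le B$ and $A\le B'$, with $B,B'$ commuting, imply $A\le B^{1-t}B'^{\,t}$ for $0<t<1$. Iterating,
$$\omega\le d^n\bigotimes_l\omega_{S_l}^{\theta}.$$
The marginals belong to $\mathcal B$, and $x_l\in\mathcal X$. Each of the $d^n$ terms therefore contributes at most $d^n$.

*Proof of (b).* For $f$ in the symmetric subspace $\mathrm{Sym}^n(\mathcal H)$, set
$$\|f\|_*:=\inf\big\{t>0:\ |f\rangle\langle f|\le t^2\omega^\theta\text{ for some }\omega\in\mathcal B_n\big\}.$$
This is finite, homogeneous and at least $\|f\|$.

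Suppose that $f$ and $f'$ satisfy the defining inequality with $(t,\omega)$ and $(t',\omega')$. If they have the same degree, put $p=t/(t+t')$. By operator concavity,
$$|f+f'\rangle\langle f+f'|\le\frac{|f\rangle\langle f|}p+\frac{|f'\rangle\langle f'|}{1-p}\le(t+t')^2\big(p\omega+(1-p)\omega'\big)^\theta.$$
So $\|\cdot\|_*$ is a norm.

For arbitrary degrees, define $ff':=\mathbb E_\pi U_\pi(f\otimes f')$, where $U_\pi$ is a uniformly random permutation of the copies. The same two inequalities give
$$|ff'\rangle\langle ff'|\le(tt')^2\big(\mathbb E_\pi U_\pi(\omega\otimes\omega')U_\pi^\dagger\big)^\theta.$$
The state in brackets belongs to $\mathcal B$, so the norm is submultiplicative. The $\ell^1$ direct sum of the spaces $\mathrm{Sym}^n(\mathcal H)$, with $\mathrm{Sym}^0=\mathbb C$, is thus a commutative unital Banach algebra.

In such an algebra, every character has norm one, and $\lim_n\|v^n\|_*^{1/n}$ is the maximum of $|\varphi(v)|$ over all characters $\varphi$ [26, Chapters 10 and 11]. A character acts on $\mathcal H$ as $\langle x|$ for some vector $x$. Since tensor powers span $\mathrm{Sym}^n(\mathcal H)$, it acts there as $\langle x^{\otimes n}|$.

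We claim that $x\in\mathcal X$. Given $\omega\in\mathcal B_n$, let $\bar\omega$ be its average over permutations, and put
$$q:=\langle x^{\otimes n}|\bar\omega^\theta|x^{\otimes n}\rangle\ge\langle x^{\otimes n}|\omega^\theta|x^{\otimes n}\rangle,$$
where the inequality is operator concavity. The symmetric vector $f:=\bar\omega^\theta x^{\otimes n}$ satisfies $|f\rangle\langle f|\le q\,\bar\omega^\theta$. Hence $q=\varphi(f)\le\|f\|_*\le\sqrt q$. So $q\le1$, as claimed.

By (11), each $v_l$ has spectral radius at most $1$. For every $\delta>0$ there are therefore $c_0\ge1$ and $\omega_{l,m}\in\mathcal B_m$ with
$$|v_l\rangle\langle v_l|^{\otimes m}\le c_0e^{\delta m}\omega_{l,m}^\theta\qquad\text{for all }l,m.$$

Finally, $(Y^{-1}/d)^{\otimes n}$ is an average of permuted products $\bigotimes_l|v_l\rangle\langle v_l|^{\otimes n_l}$. Each is at most $c_0^de^{\delta n}$ times the power $\theta$ of a state in $\mathcal B_n$. Operator concavity and the convexity of $\mathcal B_n$ give (b). ∎

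*Proof of Theorem 5.* Let $\rho\in\mathcal A_1$. Take logarithms in Proposition 13(b) and evaluate on $\rho^{\otimes n}$. This gives
$$\frac1d\,D(\rho^{\otimes n}\|\omega_n)\le-\frac1d\,\mathrm{Tr}\,\rho^{\otimes n}\log\omega_n\le n\big(\mathrm{Tr}\,\rho\log Y+\log d+\delta\big)+\log c.$$
Axiom Q.II and Lemma 6 then yield, as $\delta\to0$,
$$\mathrm{Tr}\,\rho\log Y\ge s:=\frac1d\,\mathrm{Stein}(\mathcal A\|\mathcal B)-\log d\qquad\text{for all }\rho\in\mathcal A_1.$$

Measure $\log Y$ on every copy, and accept if the outcomes sum to at least $n(s-\delta)$. The type I error vanishes by Lemma 7, applied to $s\mathbb 1-\log Y$. By Markov's inequality and Proposition 13(a), the type II error is at most $d^{2n}e^{-n(s-\delta)}$. Letting $\delta\to0$ proves (2).

For the last assertion, apply Theorem 1 to a pure i.i.d. null hypothesis, with $K=\lceil d/3\rceil$. For $d\ge4$ we have $K\ge2$, $d\ge2K-1$ and $\Gamma<2$, so $\Gamma/K<6/d$. As $\eta\to0$, parts (b) and (c) show that $\frac6d\,\mathrm{Stein}-\mathrm{Stein}_{\mathbf k}$ is unbounded above whenever $k_n=o(n)$. ∎

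### F. Proofs of the corollaries

*Proof of Corollary 2.* The separable and stabiliser states form closed sets obeying Axioms Q.I–Q.IV [7]. Since $\Gamma\to1$ as $d\to\infty$, it suffices to find subspaces $W$ as in Theorem 1 of arbitrarily large dimension.

For separable states, let $W\subseteq\mathbb C^{2d-1}\otimes\mathbb C^2$ be spanned by
$$|0\rangle|0\rangle\qquad\text{and}\qquad|2i-1\rangle|0\rangle+|2i\rangle|1\rangle\quad(1\le i\le d-1).$$
Every vector of $W$ that is not a multiple of $|0\rangle|0\rangle$ has Schmidt rank two. Hence $W$ supports exactly one separable state, and it is pure.

On $q$ qubits there are finitely many pure stabiliser states. A generic hyperplane containing $|0\rangle^{\otimes q}$ contains no other one. It therefore supports exactly one stabiliser state, and has dimension $2^q-1$. ∎

*Proof of Corollary 4.* The exponents are finite by Lemma 6 and the full-rank axiom. The lower bounds are Theorem 3, and the upper bound for $K=1$ is trivial. For $K\ge2$, apply Theorem 1 to a pure i.i.d. null hypothesis, which obeys Axioms Q.I–Q.IV, and let $d\to\infty$ and $\eta\to0$. Letting $K\to\infty$ afterwards gives the final statement. ∎

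## V. Conclusion

The reduction of [7] tolerates strong correlations in the null hypothesis, but it can lose half of the exponent once the alternative correlates pairs of copies. For groups of $K$ copies and tests of relative depth $\kappa$, the worst-case fraction retained is exactly $\max\{\kappa,1/K\}$. The loss comes from the measurements, so no improvement of the classical part of the argument can remove it. In dimension $d$, one fixed single-copy measurement retains a fraction $1/d$, up to an additive $3\log d$, against every Brandão–Plenio alternative.

Our alternatives were designed for the purpose and have large Stein exponents. We have not decided whether block measurements lose anything when the *alternative* is the set of separable or stabiliser states. We also leave open the best constant in Theorem 5, and whether its additive term can be removed by allowing large blocks.

## References

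[1] M. Berta, O. Fawzi and M. Tomamichel, On variational expressions for quantum relative entropies, Lett. Math. Phys. 107, 2239 (2017).

[2] F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. 143, 99 (1991).

[3] M. Berta, F. G. S. L. Brandão and C. Hirche, On composite quantum hypothesis testing, Commun. Math. Phys. 385, 55 (2021).

[4] L. Lami, M. Berta and B. Regula, Asymptotic quantification of entanglement with a single copy, arXiv:2408.07067.

[5] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee and Y. Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, IEEE Trans. Inf. Theory 66, 5037 (2020).

[6] K. Fang, H. Fawzi and O. Fawzi, Generalized quantum asymptotic equipartition, arXiv:2411.04035.

[7] L. Lami, Generalised quantum Sanov theorem revisited, arXiv preprint (October 2025).

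[8] K. Fang, M. X. Cao, H.-C. Cheng, L. Gao and M. Hayashi, Minimax games for quantum channel discrimination, arXiv:2609.09839.

[9] F. G. S. L. Brandão and M. B. Plenio, A generalization of quantum Stein's lemma, Commun. Math. Phys. 295, 791 (2010).

[10] M. Berta, F. G. S. L. Brandão, G. Gour, L. Lami, M. B. Plenio, B. Regula and M. Tomamichel, On a gap in the proof of the generalised quantum Stein's lemma and its consequences for the reversibility of quantum resources, Quantum 7, 1103 (2023).

[11] M. Hayashi and H. Yamasaki, The generalized quantum Stein's lemma and the second law of quantum resource theories, Nat. Phys. 21, 1988 (2025).

[12] L. Lami, A solution of the generalized quantum Stein's lemma, IEEE Trans. Inf. Theory 71, 4454 (2025).

[13] L. Lami, B. Regula and R. Takagi, Universal quantum resource distillation via composite generalised quantum Stein's lemma, arXiv:2605.15174.

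[14] F. Girardi, K.-Y. Lee, M. Hayashi and L. Lami, Generalised quantum Stein's lemma more robust than ever, arXiv:2609.17309.

[15] D. Grinko and L. Lami, Sample complexity of quantum resource testing via one-shot quantum blurring, arXiv:2607.24712.

[16] R. B. Laughlin, Anomalous quantum Hall effect: an incompressible quantum fluid with fractionally charged excitations, Phys. Rev. Lett. 50, 1395 (1983).

[17] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20, 1893 (1992).

[18] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, Phys. Rev. Lett. 123, 070403 (2019).

[19] M.-X. Luo, Network configuration theory for all networks, arXiv:2107.05846.

[20] S. Finski, Submultiplicative norms and filtrations on section rings, arXiv preprint (2022).

[21] O. Gühne, G. Tóth and H. J. Briegel, Multipartite entanglement in spin chains, New J. Phys. 7, 229 (2005).

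[22] R. Bhatia, *Matrix Analysis* (Springer, 1997).

[23] M. Piani, Relative entropy of entanglement and restricted measurements, Phys. Rev. Lett. 103, 160504 (2009).

[24] S. Beigi, Sandwiched Rényi divergence satisfies data processing inequality, J. Math. Phys. 54, 122202 (2013).

[25] F. Kubo and T. Ando, Means of positive linear operators, Math. Ann. 246, 205 (1980).

[26] W. Rudin, *Functional Analysis*, 2nd ed. (McGraw-Hill, 1991).
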